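\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\usepackage{cite}

\title{A direct proof of the cycle-slipping estimate for singularly perturbed
synchronization systems with distributed parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before a phase synchronization system locks, its phase error may run through several periods of the nonlinearity. Smirnova, Proskurnikov and Utina bounded the number of these slipped cycles for Volterra equations with a small parameter multiplying the second derivative. Their theorem assumes an exponentially stable linear part, symmetric slope bounds, an initial phase at a zero of the nonlinearity, a frequency-domain inequality and a matrix inequality. We give a short, self-contained proof. The equation is not transformed, the frequency-domain inequality is not perturbed, and no limit is taken. The proof yields an explicit range for the small parameter, in which the initial velocity is the only initial datum that appears. We show that the dependence on this velocity is unavoidable. Two constants of the original statement are read with absolute values, and an example shows that the statement is false otherwise.
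\end{abstract}

\section{INTRODUCTION}

Small inertias and parasitic time constants raise the order of a mathematical model. The resulting equations are called singularly perturbed \cite{Kokotovic}, and an estimate known for the reduced model has to be justified for them anew.

This paper concerns such an estimate for \emph{phase synchronization systems} (PSS), which are feedback loops with a periodic nonlinearity \cite{Leonov}. The pendulum and the phase-locked loop are standard examples. If $\sigma(t)$ is the phase error and $\Delta$ is the period, a solution \emph{slips fewer than $k$ cycles} when
\begin{equation}\label{goal}
|\sigma(t)-\sigma(0)|<k\Delta\qquad\forall t\ge0 .
\end{equation}

The notion goes back to Stoker \cite{Stoker}. Ershova and Leonov \cite{Ershova} found frequency-algebraic conditions for (\ref{goal}) in finite dimensions. Volterra equations were treated in \cite{LRS,Perkin} by Popov's method of a priori integral indices \cite{Rasvan}. Smirnova, Proskurnikov and Utina extended the estimates to singularly perturbed equations in \cite[Theorem~4]{SPU}, which is the theorem considered here. For later work on cycle slipping see \cite{SP19,SPU19,EPS24}. Our comparison is with the proof in \cite{SPU}, which is also outlined in \cite{SPU2} and is the only proof of this theorem known to us.

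That proof has two stages. The first treats the unperturbed equation, using a four-term decomposition of a Popov functional and two pairs of auxiliary periodic functions. The second rewrites the equation with small parameter $\mu$ as a first-order one, with a new kernel, a new forcing term and the transfer function $K(p)/(1+\mu p)$. The frequency-domain inequality must then be recovered, separately for low and high frequencies. The integral bound must also be recomputed and its limit taken as $\mu\to0$.

In this paper Popov's argument is applied to the whole left-hand side $\mu\ddot\sigma+\dot\sigma$ of the equation, rather than to $\dot\sigma$. The transfer function and the forcing term then do not involve $\mu$, and two integrations by parts replace the second stage. The inequality $x^2+y^2\ge2|xy|$ replaces the auxiliary periodic functions and handles both directions of slipping at once. Beyond calculus, only the basic properties of the Fourier transform are used.

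\section{Problem setup}

As in \cite{SPU}, the PSS is governed for $t\ge0$ by
\begin{equation}\label{eq}
\begin{split}
\mu\ddot\sigma(t)+\dot\sigma(t)={}&\alpha(t)+\rho\varphi(\sigma(t-h))\\
&-\int_0^t\gamma(t-s)\varphi(\sigma(s))\,ds ,
\end{split}
\end{equation}
with $\mu>0$, $h\ge0$ and $\rho\in\mathbb R$. The function $\alpha$ is continuous, $\gamma$ is piecewise continuous, and
\begin{equation}\label{decay}
|\alpha(t)|+|\gamma(t)|\le Me^{-rt}\qquad(M,r>0).
\end{equation}
A solution is continuous on $[-h,\infty)$ and of class $C^2$ on $[0,\infty)$. Its initial data are
\[
\sigma|_{[-h,0]}=\sigma^0,\qquad \dot\sigma(0+)=v .
\]

The function $\varphi\in C^1(\mathbb R)$ has period $\Delta$ and two simple zeros per period. We keep the normalization of \cite{SPU} and the slope condition of its Theorem~4:
\begin{equation}\label{phi}
B:=-\int_0^\Delta\varphi\,d\sigma\ge0,\quad
\varkappa:=\max\varphi'=-\min\varphi' .
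\end{equation}
The linear part of the unperturbed equation has the transfer function
\[
K(p)=-\rho e^{-hp}+\int_0^\infty\gamma(t)e^{-pt}\,dt .
\]

Let $\vartheta,\varepsilon,\delta,\tau$ be positive parameters and put $c=\varepsilon+\tau$. Under (\ref{phi}), the frequency-domain inequality of \cite{SPU} requires that, for all $\omega\ge0$,
\begin{equation}\label{fdi}
\Pi(\omega):=\frac{\tau\omega^2}{\varkappa^2}
+\vartheta\operatorname{Re}K(i\omega)-c|K(i\omega)|^2-\delta\ge0 .
\end{equation}
Since $\Pi$ is even, it then holds for all real $\omega$. With
\[
m=\max|\varphi|,\qquad L=m\Bigl(\frac Mr+|\rho|\Bigr),
\]
the constant $q_0$ of \cite{SPU} is
\begin{equation}\label{q0}
q_0=(\vartheta m+2cL)\Bigl(\frac Mr+|\rho|mh\Bigr)
+\frac{cM^2}{2r}+c\rho^2m^2h .
\end{equation}
Our aim is to prove (\ref{goal}) for all $\mu$ below a threshold $\mu_0$.

Two points in the statement of \cite{SPU} need care. First, $q_0$ is printed there with $\sup\varphi$ and $\rho$, although the proof uses these numbers as bounds for $|\varphi|$ and $|\rho|$. We have restored the absolute values. Second, the threshold constructed there depends on $v$, through the quantity $q_\mu$, and so does ours. Section~\ref{sec:ex} shows that the statement fails if either absolute value is dropped, or if one threshold is required for all $v$.

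\section{Frequency-algebraic estimates independent of the small parameter}

We begin with an integral estimate that is valid for every $\mu$. It rests on Popov's use of the Plancherel identity \cite{Rasvan}. The choice of an interval with zeros of $\varphi(\sigma(t))$ at both ends comes from \cite{SPU}.

{\bf Lemma 1.} {\it Let (\ref{fdi}) hold, and let a solution of (\ref{eq}) satisfy $\varphi(\sigma(0))=\varphi(\sigma(T))=0$ for some $T>0$. On $[0,T]$ put $w=\mu\ddot\sigma+\dot\sigma$ and $\eta=\varphi(\sigma)$. Then
\[
J:=\int_0^T\bigl(\vartheta w\eta+cw^2+\delta\eta^2
-\tau\varkappa^{-2}\dot\eta^2\bigr)\,dt\le q_0 .
\]}

\begin{proof}
Extend $\eta$ by zero to $\mathbb R$. The extension is continuous and piecewise $C^1$, so $\dot\eta$ has Fourier transform $i\omega\hat\eta$. The function
\[
y(t)=\rho\eta(t-h)-\int_0^\infty\gamma(s)\eta(t-s)\,ds
\]
belongs to $L^2(\mathbb R)$, and $\hat y=-K(i\omega)\hat\eta$. By the Plancherel identity,
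\begin{multline*}
\int_{\mathbb R}\bigl(\vartheta y\eta+cy^2+\delta\eta^2
-\tau\varkappa^{-2}\dot\eta^2\bigr)\,dt\\
=-\frac1{2\pi}\int_{\mathbb R}\Pi(\omega)|\hat\eta(\omega)|^2\,d\omega\le0 .
\end{multline*}
Outside $[0,T]$ the integrand on the left equals $cy^2\ge0$, so its integral over $[0,T]$ is nonpositive too. Subtracting that integral from $J$ gives
\[
J\le\int_0^T\bigl(\vartheta(w-y)\eta+c(w^2-y^2)\bigr)\,dt .
\]

On $[0,T]$ equation (\ref{eq}) reads $w=\alpha+g+y$, where $g(t)=\rho\varphi(\sigma^0(t-h))$ for $t<h$ and $g(t)=0$ for $t\ge h$. Each of $y$ and $y+g$ consists of a delayed term bounded by $|\rho|m$ and a convolution bounded by $mM/r$. Hence $|y|\le L$, $|y+g|\le L$, and
\begin{align*}
w^2-y^2&=\alpha^2+2\alpha(y+g)+g\bigl(y+(y+g)\bigr)\\
&\le\alpha^2+2L(|\alpha|+|g|).
\end{align*}
Therefore
\[
J\le(\vartheta m+2cL)\int_0^T(|\alpha|+|g|)\,dt+c\int_0^T\alpha^2\,dt .
\]
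These two integrals are at most $M/r+|\rho|mh$ and $M^2/(2r)$ respectively, so $J\le q_0$.
\end{proof}

The algebraic hypothesis of \cite{SPU} uses the functions
\[
\Phi(\sigma)=\sqrt{1-\varkappa^{-2}\varphi'(\sigma)^2},\quad
P(\sigma)=\sqrt{\varepsilon+\tau\Phi(\sigma)^2}.
\]
For a positive integer $k$ and $j=1,2$, let
\[
r_j=\frac{-B+(-1)^j\frac{q_0}{\vartheta k}}{\int_0^\Delta|\varphi|\,d\sigma},\quad
r_{0j}=\frac{-B+(-1)^j\frac{q_0}{\vartheta k}}{\int_0^\Delta\Phi|\varphi|\,d\sigma}.
\]
The last denominator is positive because $\Phi=1$ where $|\varphi|$ is largest. For $a\in[0,1]$ and $a_0=1-a$, let
\[
T_j=\begin{pmatrix}
\varepsilon&a\vartheta r_j/2&0\\
a\vartheta r_j/2&\delta&a_0\vartheta r_{0j}/2\\
0&a_0\vartheta r_{0j}/2&\tau
\end{pmatrix}.
\]
We need only one scalar consequence of the positivity of these matrices. Put
\begin{equation}\label{SG}
S=2\sqrt\delta\int_0^\Delta P|\varphi|\,d\sigma,\quad
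G=k(S-\vartheta B)-q_0 .
\end{equation}

{\bf Lemma 2.} {\it If $T_1$ is positive definite, then $G>0$.}

\begin{proof}
Evaluate the quadratic form of $T_1$ at the vector $(1,P/\sqrt\delta,\Phi)$ and multiply by $\sqrt\delta/P$. The result is
\[
2\sqrt\delta\,P+\vartheta(ar_1+a_0r_{01}\Phi)>0 .
\]
Multiplying by $|\varphi|$ and integrating over $[0,\Delta]$ gives $S-\vartheta B-q_0/k>0$.
\end{proof}

The inequality $G>0$ is the scalar condition used for the unperturbed equation in \cite{Perkin} and \cite[Theorem~1]{SPU}, with $q_0$ as the integral bound.

\section{The number of slipped cycles for the singularly perturbed equation}

We can now prove Theorem~4 of \cite{SPU}, with an explicit threshold.

{\bf Theorem 1.} {\it Under the assumptions of Section~II, let $\vartheta,\varepsilon,\delta,\tau>0$, $a\in[0,1]$ and a positive integer $k$ be such that

1) inequality (\ref{fdi}) holds for all $\omega\ge0$;

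2) the matrices $T_1$ and $T_2$, with $q_0$ given by (\ref{q0}), are positive definite.

\noindent Then for every $v\in\mathbb R$ the number
\begin{equation}\label{mu0}
\mu_0=\frac{G}{kS\vartheta\varkappa/\varepsilon+cv^2}
\end{equation}
is positive. For all $\mu\in(0,\mu_0)$, every solution of (\ref{eq}) with $\varphi(\sigma(0))=0$ and $\dot\sigma(0+)=v$ satisfies (\ref{goal}).}

\begin{proof}
Lemma~2 gives $\mu_0>0$. With $\lambda=\mu\vartheta\varkappa/\varepsilon$, the condition $\mu<\mu_0$ says that
\begin{equation}\label{small}
\lambda kS+c\mu v^2<G .
\end{equation}
In particular $\lambda<1$, since $G\le kS$.

Suppose that (\ref{goal}) fails. Then $|\sigma(T)-\sigma(0)|=k\Delta$ for some $T>0$. By periodicity $\eta=\varphi(\sigma)$ vanishes at $0$ and at $T$, so Lemma~1 applies. Integration by parts gives
\begin{align*}
\int_0^Tw\eta\,dt
&=\int_{\sigma(0)}^{\sigma(T)}\varphi\,d\sigma
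-\mu\int_0^T\varphi'(\sigma)\dot\sigma^2\,dt\\
&\ge-kB-\mu\varkappa\int_0^T\dot\sigma^2\,dt,\\
\int_0^Tw^2\,dt
&=\int_0^T(\dot\sigma^2+\mu^2\ddot\sigma^2)\,dt
+\mu\dot\sigma(T)^2-\mu v^2\\
&\ge\int_0^T\dot\sigma^2\,dt-\mu v^2 .
\end{align*}
Insert these bounds into $J\le q_0$. Since
\[
c\dot\sigma^2-\tau\varkappa^{-2}\dot\eta^2=P(\sigma)^2\dot\sigma^2,
\qquad \mu\vartheta\varkappa=\lambda\varepsilon\le\lambda P(\sigma)^2,
\]
we obtain
\begin{align*}
q_0+\vartheta kB&+c\mu v^2\\
&\ge(1-\lambda)\int_0^T\bigl(P(\sigma)^2\dot\sigma^2+\delta\varphi(\sigma)^2\bigr)\,dt\\
&\ge(1-\lambda)\,2\sqrt\delta\,
\Bigl|\int_0^TP(\sigma)|\varphi(\sigma)|\,\dot\sigma\,dt\Bigr|\\
&=(1-\lambda)kS .
\end{align*}
The last equality holds because $\sigma(0)$ and $\sigma(T)$ are $k$ periods apart. Thus $\lambda kS+c\mu v^2\ge G$, which contradicts (\ref{small}).
\end{proof}

The final step bounds an energy from below by an integral over the phase. This device is familiar from the theory of phase transitions, where it is associated with Modica and Mortola; see \cite{Modica}.

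{\bf Remark.} The threshold (\ref{mu0}) does not involve the history $\sigma^0$, and its value at $v=V$ serves all $|v|\le V$. Condition 2) was used only through $G>0$, and the last term of (\ref{q0}) was not needed in Lemma~1.

\section{Example}\label{sec:ex}

This section justifies the two conventions stated at the end of Section~II. It plays no part in the proof of Theorem~1.

\emph{The initial velocity.} Every solution of (\ref{eq}) satisfies $|\mu\ddot\sigma+\dot\sigma|\le M+L$. Hence $\dot\sigma(t)\ge ve^{-t/\mu}-M-L$, and
\[
\sigma(1)-\sigma(0)\ge\mu v(1-e^{-1/\mu})-M-L .
\]
For any fixed $\mu>0$ this violates (\ref{goal}) when $v$ is large. So no threshold serves all $v\in\mathbb R$.

\emph{The absolute values.} Take $\Delta=9\pi/2$. Let $\varphi(\sigma)=1-9\cos^2\sigma$ for $|\sigma|\le\pi/2$, and let $\varphi=1$ on the rest of the period. Then $B=0$, $\varkappa=9$, $\sup\varphi=1$, $m=8$ and $\int_0^\Delta|\varphi|\,d\sigma\ge7\pi>\Delta$. Choose
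\begin{gather*}
\alpha=0,\quad\gamma(t)=re^{-rt},\quad M=r\ge18,\quad\rho=-\tfrac12,\\
h>1,\quad\vartheta=2,\quad\varepsilon=\delta=\tau=\tfrac12,\quad a=1 .
\end{gather*}
Since $|K(i\omega)-1|\le\frac12+|\omega|/r$, we have
\[
\Pi(\omega)=\frac{\omega^2}{162}+\frac12-|K(i\omega)-1|^2
\ge\frac{\omega^2}{162}-\frac{2\omega^2}{r^2}\ge0 .
\]
If a real number $x$ is put in place of $q_0$, the matrices $T_j$ are positive definite whenever $|x|\le k\Delta$.

Let $\sigma^0=0$ on $[-h,-1]$, $\sigma^0(0)=\arccos\frac13$ and $v=3$. Then $\varphi(\sigma(0))=0$. On $[0,h-1]$ the right-hand side of (\ref{eq}) is at least $4-1=3$, so $\dot\sigma\ge3$ there. Consequently
\begin{equation}\label{slip}
\sigma(h-1)-\sigma(0)\ge3(h-1)\qquad\forall\mu>0 .
\end{equation}

Suppose first that $|\rho|$ is replaced by $\rho$ in $L$ and in (\ref{q0}). The constant becomes
\[
x=3m+\frac r2-\frac54m^2h ,
\]
where $m=8$, or $m=1$ if $\sup\varphi$ is used as well. Take $h=12$, with $r=1872$ in the former case and $r=24$ in the latter. Then $x=0$, so $k=1$ is admissible, but (\ref{slip}) gives a displacement of at least $33>\Delta$.

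Suppose next that $|\rho|$ is kept and $m$ is replaced by $\sup\varphi$. With $r=18$ the constant becomes $x=14+11h/4$, so $k=\lceil x/\Delta\rceil$ is admissible. For large $h$ we have $k\Delta<3(h-1)$, and (\ref{slip}) again contradicts (\ref{goal}).

\section{CONCLUSION}

The cycle-slipping theorem of \cite{SPU}, with its constants read as absolute values, follows from one use of the Plancherel identity, one test vector for the matrix $T_1$ and two integrations by parts. The simplification comes from treating $\mu\ddot\sigma+\dot\sigma$ as the output of the unperturbed linear part. Under the same hypotheses, the argument gives the explicit threshold (\ref{mu0}), which is uniform over initial histories and over bounded sets of initial velocities.

\end{document}
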